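\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact and Exponentially Accurate Variance Stabilizing Transformations for Small Area Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Area level models fitted on a variance stabilized scale treat the sampling variances as known. For the transformations in common use, outside the normal and gamma families, this holds only up to a relative error of order $n^{-1}$ or $n^{-2}$, where $n$ is the area sample size. We determine how small the error can be made. For every natural exponential family and comparable survey weights, an increasing transformation has error exponentially small in $n$ on any given compact set of means. For count data this order cannot be improved. For a Poisson count with mean $\lambda$, we construct one increasing concave transformation whose variance lies between $1-e^{-\lambda}$ and $1-e^{-2\lambda}$ for all $\lambda>0$. For the inverse Gaussian family the error can be removed altogether: at every sample size, an analytic, strictly increasing function of the sample mean has exactly constant variance, although no transformation turns this family into a location family. The mean squared error formula of the best linear unbiased predictor inherits the same accuracy.
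\end{abstract}

{\it Keywords:} Anscombe transformation, Fay--Herriot model, Inverse Gaussian distribution, NEF-QVF, Survey weights.

\section{Introduction}

Most area level small area methods rest on the model of Fay and Herriot \cite{fay}, which needs the sampling variances of the direct estimates to be known. For proportions, counts and incomes these variances depend on the means that are being estimated. A standard remedy is to fit the model after a variance stabilizing transformation and then to transform back.

Both steps involve an approximation. The bias of the back transformation was treated by Slud and Maiti \cite{slud} for the logarithm. Hirose, Ghosh and Oka \cite{hgo} treated survey weighted means, and showed that the leading correction is linear in the mean precisely when the variance function is quadratic, as in the NEF-QVF families of Morris \cite{morris}. A related characterization is in \cite{bcz}. The present paper concerns the other approximation, on which the whole approach is based. To what extent can a transformation make the variance known?

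The question goes back to Bartlett \cite{bartlett} and Curtiss \cite{curtiss}. The delta method transformation leaves a relative error of order $n^{-1}$. Anscombe \cite{anscombe} reduced this to order $n^{-2}$ for Poisson and binomial counts. Further refinements are in \cite{ft,barlev}, a version for weighted Poisson sums is in \cite{zfs}, and Foi \cite{foi} optimized the transformation numerically. It is well known that the variance of a count cannot be made exactly constant. The discrepancy matters in practice: in a recent survey application, Tam \cite{tam} found actual variances about 20 per cent above the nominal arcsine variance when the expected counts were between three and five.

Two natural exponential families (NEFs) are known to allow exact stabilization, the normal and the gamma. Both become location families after a transformation, and they are the only NEFs that do \cite{lindley,ferguson}. We know of no earlier example of exact stabilization in another NEF, and of no earlier result on the best order of accuracy for counts.

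We show that the best order for counts is exponential in $n$. For a Poisson count, the relative error can be made smaller than the probability of observing zero, at all intensities at once. We also show that the normal and gamma families are not the only exact cases. The inverse Gaussian family can be stabilized exactly, over its whole parameter space and at every sample size.

Section 2 gives the general upper and lower bounds. Sections 3 and 4 treat the Poisson and inverse Gaussian families. Section 5 gives the consequences for small area prediction, and Section 6 lists what remains open. The two longer proofs are in the appendices.

\section{Variance Stabilization of Survey Weighted Means}

Until Section 5 we consider one area and omit its index. The direct estimate is $y=\sum_{j=1}^n w_jy_j$.

\subsection*{The regularity conditions:}
\begin{description}
\item[R1] The units $y_1,\dots,y_n$ are independent draws from the member with mean $\mu$ of a known nondegenerate NEF. The variance function is $V$, and the mean domain is the open interval $\mathcal M$.
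\item[R2] The weights are known and positive, and $\sum_jw_j=1$.
\end{description}

\noindent We write $s_r=\sum_jw_j^r$, $d=s_2$ and $\bar w=\max_jw_j$. Thus $\Var_\mu y=dV(\mu)$, and $d=\bar w=1/n$ for equal weights. The function $V$ is positive and real analytic on $\mathcal M$. It need not be quadratic.

\begin{theorem}\label{th:upper}
Assume R1--R2.
\begin{description}
\item[(i)] For each compact interval $J\subset\mathcal M$ there are $C,c>0$, depending only on the family and $J$, with the following property. For every $n$ and all weights, there is a continuous strictly increasing $g$ such that
\[
\sup_{\mu\in J}\left|d^{-1}\Var_\mu g(y)-1\right|\le C\exp(-c/\bar w).
\]
\item[(ii)] For Bernoulli or Poisson units, every $n$ and all weights, there is a continuous strictly increasing $g$ such that
\[
\left|d^{-1}\Var_\mu g(y)-1\right|\le C\exp\{-cV(\mu)/\bar w\}\qquad\text{for all }\mu\in\mathcal M,
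\]
where $C,c>0$ are absolute constants.
\end{description}
\end{theorem}

The proof is in Appendix A. We describe the transformation here. The cumulants of one unit are $C_2=V$ and $C_{r+1}=VC_r'$, and those of $y$ are $s_rC_r(\mu)$. With a formal variable $\varepsilon$, put
\begin{equation}\label{eq:formal}
E^\varepsilon_\mu f=\Big[\exp\Big\{\sum_{r\ge2}\varepsilon^{r-1}s_rC_r(\mu)\,\partial^r/r!\Big\}f\Big](\mu),
\end{equation}
where $\partial$ differentiates $f$ only. For $\varepsilon=1$ and a polynomial $f$, this is $E_\mu f(y)$. We seek a formal series $G$ with
\begin{equation}\label{eq:formalvar}
E^\varepsilon_\mu G^2-(E^\varepsilon_\mu G)^2=\varepsilon d,\qquad G'=\sum_{k\ge0}\varepsilon^k\phi_k,\qquad \phi_0=V^{-1/2}.
\end{equation}
For $k\ge1$, the coefficient of $\varepsilon^{k+1}$ on the left is $2dV\phi_0\phi_k$ plus terms involving only $\phi_0,\dots,\phi_{k-1}$ and their derivatives. Hence \eqref{eq:formalvar} determines real analytic functions $\phi_1,\phi_2,\dots$ uniquely. For example,
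\[
\phi_1=-\frac1{2\sqrt V}\left\{\Big(\frac{7d}8-\frac{s_3}{2d}\Big)\frac{V'^2}{V}-\frac d2V''\right\}.
\]
For Poisson units this gives Anscombe's shift $3/8$ and its weighted version in \cite{zfs}. The main point of the proof is that $\phi_k$ grows at most like $k!\,(C\bar w)^k$. The derivative $g'$ is the sum of the $\phi_k$ up to an index of order $1/\bar w$ in (i), and of order $V(y)/\bar w$ in (ii).

The next theorem gives a lower bound for all transformations, monotone or not.

\begin{theorem}\label{th:lower}
Assume R1--R2, with units that take values in $\{0,1,2,\dots\}$ and equal $0$ with positive probability. Let $\mu_0<\mu_1$ have natural parameters $\xi_0<\xi_1$, and put
\[
q=e^{\xi_0-\xi_1},\qquad \omega=\frac2\pi\arcsin\frac{1-q}{1+q}.
\]
Then, for every function $g$ and every $D>0$,
\[
\sup_{\mu_0\le\mu\le\mu_1}\left|D^{-1}\Var_\mu g(y)-1\right|\ge\left\{P_{\mu_1}(y=0)^2/3\right\}^{1/\omega}.
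\]
\end{theorem}

\begin{proof}
Call the left side $\Delta$. We may assume $D=1$ and $\Delta\le1$. Let $y'$ be the direct estimate from an independent second sample, and let $S$ be the unweighted total of all $2n$ units. Define
\[
F(\zeta)=E_{\mu_1}\Big[\Big(\tfrac12\{g(y)-g(y')\}^2-1\Big)\zeta^S\Big].
\]
This function is holomorphic in the unit disc, and $|F|\le\Var_{\mu_1}g(y)+1\le3$. Since $S=0$ forces $y=y'$, we have $F(0)=-P_{\mu_1}(y=0)^2$.

For $\zeta\in[q,1]$, let $\mu$ be the mean with natural parameter $\xi_1+\log\zeta$. Exponential tilting gives
\[
F(\zeta)=E_{\mu_1}(\zeta^S)\{\Var_\mu g(y)-1\},
\]
so $|F|\le\Delta$ on $[q,1]$. In the disc slit along $[q,1]$, the harmonic measure of the slit at the origin is $\omega$. The two-constants theorem \cite[Chapter 4]{ransford} therefore gives $|F(0)|\le\Delta^\omega3^{1-\omega}$.
\end{proof}

\begin{coro}\label{co:rate}
Consider a family as in Theorem \ref{th:lower}, a compact interval $J\subset\mathcal M$ of positive length, and weights with $n\bar w$ bounded. There are $c,C>0$ such that, for large $n$,
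\[
e^{-Cn}\le\inf_{g,\,D>0}\ \sup_{\mu\in J}\left|D^{-1}\Var_\mu g(y)-1\right|\le e^{-cn}.
\]
\end{coro}

\begin{remark}
For the six NEF-QVF families, with $n\bar w$ bounded, the position is as follows.
\begin{description}
\item[Bernoulli and Poisson.] With $\mu_0=\mu/2$ and $\mu_1=\mu$ we have $q\le1/2$ and $\omega>1/5$. The error on $[\mu/2,\mu]$ is then at least $P_\mu(y=0)^{10}/243$. Hence the exponent $nV(\mu)$ in Theorem \ref{th:upper}(ii) has the right order also for rare events.
\item[Negative binomial.] Corollary \ref{co:rate} applies.
\item[Normal and gamma.] The identity and the logarithm are exact for all weights.
\item[Generalized hyperbolic secant.] Theorem \ref{th:upper}(i) applies. We do not know whether an exact transformation exists.
\end{description}
\end{remark}

\section{Poisson Counts}

The constants in Theorem \ref{th:upper} are not explicit. For an unweighted Poisson total, a different construction gives a bound that is useful at small counts.

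\begin{theorem}\label{th:poisson}
There is a strictly increasing concave function $g$ on $\{0,1,2,\dots\}$ such that, for $X\sim\mathrm{Poisson}(\lambda)$,
\[
1-e^{-\lambda}\le\Var_\lambda g(X)\le1-e^{-2\lambda}\qquad\text{for all }\lambda>0.
\]
\end{theorem}

\begin{proof}
We look for $g$ of the form
\begin{equation}\label{eq:poisg}
g(x)=\int_0^1\{1-(1-t)^x\}\rho(t)\,dt,\qquad 0<\rho(t)\le\rho_0(t):=\pi^{-1/2}t^{-3/2}.
\end{equation}
Every such $g$ is strictly increasing and concave. For functions $f_1,f_2$ on $(0,1)$, let
\[
\Phi(f_1,f_2)(r)=\int_0^1\!\!\int_0^1 1\{t+s-ts<r<t+s\}f_1(s)f_2(t)\,ds\,dt .
\]
The covariance of $(1-t)^X$ and $(1-s)^X$ is $e^{-\lambda(t+s-ts)}-e^{-\lambda(t+s)}$. Therefore
\begin{equation}\label{eq:poisvar}
\Var_\lambda g(X)=\int_0^2\lambda e^{-\lambda r}\,\Phi(\rho,\rho)(r)\,dr .
\end{equation}

It suffices to find $\rho$ with $\Phi(\rho,\rho)=1$ on $(0,1)$. Indeed, the integral of $\rho(s)\rho(t)$ over $\{t+s>1,\ t+s-ts<r\}$ is then at most $1$ for each $r<1$. Letting $r\uparrow1$ shows that $0\le\Phi(\rho,\rho)\le1$ on $[1,2]$, and \eqref{eq:poisvar} gives both bounds.

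Put $a(t)=2/(1+\sqrt{1-t})$. This function increases from $1$ to $2$ and satisfies $a-1=ta^2/4$. Write
\[
\rho=\rho_0-\eta,\qquad \eta(t)=(\pi t)^{-1/2}a(t)\gamma(t),
\]
with $\gamma$ bounded. Let $\eta\star\eta$ and $\eta*\eta$ be the densities of the images of $\eta\otimes\eta$ under $t+s-ts$ and $t+s$. For $r<1$,
\[
\eta\star\eta(r)=\int_0^r\eta(t)\,\eta\Big(\frac{r-t}{1-t}\Big)\frac{dt}{1-t},\qquad
\eta*\eta(r)=\int_0^r\eta(t)\eta(r-t)\,dt .
\]
Define $If(r)=\pi^{-1}\int_0^rf(t)\{t(r-t)\}^{-1/2}dt$, so that $I1=1$. Integrating out $s$ gives, on $(0,1)$,
\[
\Phi(\rho_0,\rho_0-2\eta)=I[a-2ta^2\gamma].
\]
By Fubini's theorem, also on $(0,1)$,
\[
\Phi(\eta,\eta)(r)=\int_0^r(\eta\star\eta-\eta*\eta)
=I\Big[\sqrt t\int_0^t\frac{(\eta\star\eta-\eta*\eta)(s)}{\sqrt{t-s}}\,ds\Big](r).
\]
The sum of these two expressions is $\Phi(\rho,\rho)$. It equals $1$ provided that
\begin{equation}\label{eq:fixed}
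\gamma(t)=\frac18+\frac1{2a(t)^2\sqrt t}\int_0^t\frac{(\eta\star\eta-\eta*\eta)(s)}{\sqrt{t-s}}\,ds .
\end{equation}

The right side is $\frac18+B_\star(\gamma,\gamma)-B_*(\gamma,\gamma)$, where the bilinear maps $B_\star$ and $B_*$ have nonnegative kernels. In \eqref{eq:fixed} all arguments of $\eta$ are at most $t$, and $a$ is increasing. Hence
\[
B_*(1,1)(t)\le1,\qquad
B_\star(1,1)(t)\le\frac1{2\sqrt t}\int_0^t\frac{ds}{\sqrt{s(1-s)}}=\frac{\arcsin\sqrt t}{\sqrt t}\le\frac\pi2 .
\]
Consider the measurable functions with $0\le\gamma\le\frac3{16}$. The right side of \eqref{eq:fixed} maps this set into itself, because $\frac18-\frac9{256}>0$ and $\frac18+\frac\pi2\cdot\frac9{256}<\frac3{16}$. Its Lipschitz constant in the supremum norm is at most $\frac38(1+\frac\pi2)<1$. So \eqref{eq:fixed} has a solution in this set. The resulting $\rho=\rho_0(1-ta\gamma)$ lies between $\frac58\rho_0$ and $\rho_0$.
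\end{proof}

\begin{remark}
The transformation is obtained once and for all by iterating \eqref{eq:fixed} and substituting in \eqref{eq:poisg}. Its variance never exceeds the nominal value. The shortfall is below $5\%$ for $\lambda\ge3$, below $0.7\%$ for $\lambda\ge5$, and below $5\times10^{-5}$ for $\lambda\ge10$.
\end{remark}

\section{Exact Stabilization for Inverse Gaussian Data}

Let the units have the inverse Gaussian density
\[
\Big(\frac{\tau}{2\pi x^3}\Big)^{1/2}\exp\Big\{-\frac{\tau(x-\mu)^2}{2\mu^2x}\Big\},\qquad x>0,
\]
with $\tau$ known, so that $V(\mu)=\mu^3/\tau$. This is a standard model for positive skewed responses. The delta method suggests the reciprocal square root. A bounded modification of it is exact.

\begin{theorem}\label{th:ig}
There is a real analytic function $G$ on $(0,\infty)$, with $G'>0$ and $G(Y)-\sqrt Y$ bounded, such that the mean $y$ of $n$ independent inverse Gaussian units satisfies
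\[
\Var_\mu G(n\tau/y)=\tfrac14\qquad\text{for all }\mu>0,\ \tau>0\text{ and }n\ge1 .
\]
Thus $g(y)=-G(n\tau/y)$ is a strictly increasing, exactly variance stabilizing transformation.
\end{theorem}

The proof is in Appendix B. As in Section 3, we write $G$ as a mixture of exponentials, and constancy of the variance becomes a quadratic equation for the mixing measure. For the Poisson family we solved this equation on $(0,1)$, and the remaining interval $[1,2]$ produced the error. For the inverse Gaussian family the mixing variable ranges over a half line, and the equation can be solved on all of it.

Theorems \ref{th:lower} and \ref{th:ig} settle the question for the five classical families of generalized linear models.

\begin{coro}
Among the normal, gamma, inverse Gaussian, binomial and Poisson families, the sample mean has a strictly increasing transformation with constant positive variance if and only if the family is continuous. This holds for every $n$.
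\end{coro}

\section{Bias and MSE of Small Area Predictors}

Now consider $m$ areas, each satisfying R1--R2 given its mean $\mu_i$. Let $g_i$ be one of the transformations above, with nominal variance $D_i$, and put $h_i(\mu)=E_\mu g_i(y_i)$. As in \cite{hgo}, the linking model is placed on $\theta_i=h_i(\mu_i)$.
\begin{description}
\item[R3] The areas are independent, and $\theta_i=x_i'\beta+u_i$ with $Eu_i=0$ and $\Var u_i=A$. The matrix with rows $x_i'$ has full column rank $p<m$.
\end{description}
Let $\tilde\theta_i$ be the best linear unbiased predictor computed from the $g_j(y_j)$ as if their sampling variances were $D_j$. Its nominal mean squared error (MSE) is
\[
M_i=\frac{AD_i}{A+D_i}+\frac{D_i^2}{(A+D_i)^2}\,x_i'\Big(\sum_j\frac{x_jx_j'}{A+D_j}\Big)^{-1}x_i .
\]
Let $\hat A=(m-p)^{-1}\sum_i\{\hat r_i^2-(1-p_{ii})D_i\}$ be the untruncated moment estimator of \cite{pr}, where $\hat r_i$ and $p_{ii}$ are the least squares residuals and leverages.

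\begin{coro}\label{co:sae}
Assume R1--R3, and suppose that $|D_i^{-1}\Var\{g_i(y_i)\mid\mu_i\}-1|\le\Delta$ almost surely for all $i$. Then
\begin{description}
\item[(i)] $h_i$ is strictly increasing, so $\mu_i=h_i^{-1}(\theta_i)$ without remainder;
\item[(ii)] $|E(\tilde\theta_i-\theta_i)^2/M_i-1|\le\Delta$, and no linear unbiased predictor has MSE below $(1-\Delta)M_i$;
\item[(iii)] $|E\hat A-A|\le\Delta\max_iD_i$.
\end{description}
One may take $\Delta=0$ in the setting of Theorem \ref{th:ig}, and $\Delta=C\exp(-c/\max_i\bar w_i)$ in that of Theorem \ref{th:upper}(i) when all $\mu_i\in J$. In the setting of Theorem \ref{th:poisson}, $E(\tilde\theta_i-\theta_i)^2\le M_i$ however small the expected counts are.
\end{coro}

\begin{proof}
An NEF is strictly stochastically increasing in its mean, which gives (i). The errors $e_j=g_j(y_j)-\theta_j$ have conditional mean zero, so all the $e_j$ and $u_j$ are uncorrelated. The error of a linear unbiased predictor has the form $\sum_ja_ju_j+\sum_jb_je_j$. Its MSE is $A\sum_ja_j^2+\sum_jb_j^2Ee_j^2$, which is within a factor $1\pm\Delta$ of its nominal value. This gives (ii). It also gives the last assertion, since there $Ee_j^2\le D_j$. Finally, $E\sum_i\hat r_i^2=\sum_i(1-p_{ii})(A+Ee_i^2)$, which gives (iii).
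\end{proof}

\section{Final Remarks}

The assumption of known sampling variances can be met to exponential accuracy in every NEF, and exactly in the inverse Gaussian family. The results concern the first two moments. They do not make the transformed estimate normal, which is a different and partly conflicting aim \cite{efron}. Normal theory intervals therefore remain approximate.

Three questions remain open: the best constant in the exponent of Corollary \ref{co:rate}, a binomial counterpart of the explicit bound in Theorem \ref{th:poisson}, and a description of all NEFs that can be stabilized exactly. Among the NEF-QVF families, only the generalized hyperbolic secant is undecided.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{th:upper}}

Notation introduced in an appendix is local to it. The norm used in the following lemma is of the kind introduced by Boutet de Monvel and Kr\'ee \cite{bk} for analytic pseudodifferential operators.

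\begin{lemma}\label{le:gevrey}
Suppose that $V$ extends holomorphically to the disc $|\zeta-\mu|\le R$ and satisfies $|V(\zeta)/V(\mu)-1|\le\frac12$ there. Put
\[
N=\frac{R^2}{\bar wV(\mu)},\qquad p_{kj}=V(\mu)^{1/2}R^j\phi_k^{(j)}(\mu)/j!.
\]
Then $|p_{kj}|\le2C_0^{j+k}k!\,N^{-k}$ for an absolute constant $C_0\ge1$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute.

\smallskip\noindent\emph{Rescaling.} Let $\tilde V(\nu)=V(\mu+R\nu)/V(\mu)$ and $\tilde C_r=(\tilde V\partial_\nu)^{r-2}\tilde V$. Put $\vartheta=d/\bar w\le1$, $\delta=\varepsilon/N$ and
\[
K(\tau,\nu)=\sum_{r\ge2}\frac{s_r}{d\bar w^{r-2}}\,\tilde C_r(\nu)\frac{\tau^r}{r!}.
\]
Repeated use of Cauchy's estimate gives $|\tilde C_r|\le C^rr!$ on $|\nu|\le\frac12$. Also $s_r\le d\bar w^{r-2}$. Hence the coefficient of $\tau^r\nu^j$ in $K$ is at most $C^{r+j}$ in modulus, and that of $\tau^2$ is $\frac12$. In the coordinate $x=(y-\mu)/R$, the operator \eqref{eq:formal} becomes
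\[
Tf=\big[\exp\{\vartheta\delta^{-1}K(\mathsf D,\nu)\}f\big]_{\nu=x},\qquad \mathsf D=\delta\partial_x .
\]
We let $T$ act on formal power series in $\delta$ and $x$. Give $x$ degree $1$ and $\delta$ degree $2$. Then $T$ does not lower the degree, commutes with $\delta$, and is the identity modulo $\delta$. So it has an inverse with the same properties. The operator $\mathsf M=T^{-1}xT$ raises the degree, as does $\mathsf D$. All the series of operators below therefore converge formally.

\smallskip\noindent\emph{Two identities.} Write $\partial_\tau K=\sum_{p\ge1,\,j\ge0}k_{pj}\tau^p\nu^j$. The commutation rule $H(\partial)x=xH(\partial)+H'(\partial)$ gives $Tx=xT+\vartheta\sum k_{pj}x^jT\mathsf D^p$, that is,
\begin{equation}\label{eq:M}
\mathsf M=x-\vartheta\sum_{p\ge1,\,j\ge0}k_{pj}\mathsf M^j\mathsf D^p .
\end{equation}
Next let
\[
F(\tau_1,\tau_2,\nu)=\frac{K(\tau_1+\tau_2,\nu)-K(\tau_1,\nu)-K(\tau_2,\nu)}{\tau_1\tau_2}.
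\]
This is a power series with constant term $1$ and geometrically bounded coefficients. For $G_i=e^{t_ix}$,
\[
T(G_1G_2)-TG_1\,TG_2=\big[1-\exp\{-\vartheta\delta t_1t_2F(\delta t_1,\delta t_2,x)\}\big]\,T(G_1G_2).
\]
Expand the exponential and compare coefficients of $t_1,t_2$. We obtain, for monomials and hence for all series $G_1,G_2$,
\begin{equation}\label{eq:Q}
T(G_1G_2)-TG_1\,TG_2=\vartheta\delta\,T\mathcal Q(G_1',G_2'),
\end{equation}
where, with $[F^{a+1}]_{pqj}$ the coefficient of $\tau_1^p\tau_2^q\nu^j$ in $F^{a+1}$,
\[
\mathcal Q(f_1,f_2)=\sum_{a\ge0}\frac{(-\vartheta)^a}{a+1}\sum_{p,q,j}[F^{a+1}]_{pqj}\,
\mathsf M^j\Big\{\frac{\delta^a}{a!}(\mathsf D^pf_1)^{(a)}(\mathsf D^qf_2)^{(a)}\Big\}.
\]

\smallskip\noindent\emph{The norm.} For a small absolute constant $b>0$ and $f=\sum f_{kj}\delta^kx^j/j!$, let
\[
\|f\|=\sum_{k,j}|f_{kj}|\frac{k!}{(2k+j)!}\,b^{3k+j}.
\]
Then $\|1\|=1$, $\|x\|=b$ and $\|\mathsf Df\|\le b^2\|f\|$. We claim that
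\begin{equation}\label{eq:bil}
\|\delta^af_1^{(a)}f_2^{(a)}/a!\|\le b^a\|f_1\|\,\|f_2\|\qquad(a\ge0).
\end{equation}
It suffices to take $f_1=\delta^kx^j/j!$ and $f_2=\delta^lx^i/i!$ with $i,j\ge a$. The ratio of the left side to the right side is then
\[
\frac{(k+l+a)!}{k!\,l!\,a!}\binom{i+j-2a}{j-a}\Big/\binom{2k+2l+i+j}{2k+j}
\le\frac{(k+l+a)!}{k!\,l!\,a!}\Big/\binom{2(k+l+a)}{2k+a}\le1 .
\]
The first inequality follows from Vandermonde's identity. The second follows by reading off the coefficient of $x^{2k+a}$ in $(x^2+2x+1)^{k+l+a}$.

Iterate \eqref{eq:M}, starting from multiplication by $x$. By induction each iterate has operator norm at most $b+Cb^2\le2b$. The $i$th iterate agrees with $\mathsf M$ modulo $\delta^{i+1}$. Hence $\|\mathsf M\|\le2b$. Together with \eqref{eq:bil}, this gives
\[
\|\mathcal Q(f_1,f_2)-f_1f_2\|\le\Big\{\sum_{a\ge0}b^a(1+Cb)^{a+1}-1\Big\}\|f_1\|\|f_2\|\le C'b\|f_1\|\|f_2\| .
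\]
For small $b$, the map $f\mapsto f-\frac12\{\mathcal Q(f,f)-1\}$ is therefore a contraction of the ball $\|f-1\|\le\frac12$. Its fixed point satisfies $\mathcal Q(f,f)=1$.

By \eqref{eq:Q}, a primitive of $f$ has formal variance $\vartheta\delta=\varepsilon dV(\mu)/R^2$. The recursion \eqref{eq:formalvar} has a unique solution also among formal Taylor series at $\mu$. So $f=\sum p_{kj}\varepsilon^kx^j$, that is, $p_{kj}=N^{-k}f_{kj}/j!$. Since $\|f\|\le2$ and $(2k+j)!\le3^{2k+j}k!^2j!$, the lemma holds with $C_0=9/b^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
In case (i), choose a constant $R$ so small that the closed $R$-neighbourhood $J'$ of $J$ lies in $\mathcal M$ and the hypothesis of Lemma \ref{le:gevrey} holds at every point of $J'$. In case (ii), take $R(\mu)=V(\mu)/4$ and $J=J'=\mathcal M$. Let $N(\mu)$ be as in the lemma. In both cases $N(y)\ge N(\mu)/2$ whenever $\mu\in J$ and $|y-\mu|\le R(\mu)$. Define $g$ on $J'$ by
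\[
g'(y)=\sum_{0\le k\le N(y)/(8C_0)}\phi_k(y).
\]
By the lemma, the $k$th term has modulus at most $2\cdot8^{-k}V(y)^{-1/2}$. Hence $\frac57\le g'\sqrt V\le\frac97$.

In case (i), extend $g$ with slope $1$ outside $J'$. In case (ii), extend it by continuity to the closure of $\mathcal M$. Then
\begin{equation}\label{eq:lip}
|g(y)-g(\mu)|\le C|y-\mu|V(\mu)^{-1/2}\qquad(\mu\in J).
\end{equation}
In case (ii) the constant is absolute, because concavity gives $V(\mu+r(y-\mu))\ge(1-r)V(\mu)$ for $0\le r\le1$.

Fix $\mu\in J$, and write $N=N(\mu)$, $R=R(\mu)$ and $x=(y-\mu)/R$. Put $\tilde g(x)=V(\mu)^{1/2}\{g(y)-g(\mu)\}/R$. Then $Ex^2=\vartheta/N$, and
\[
d^{-1}\Var g(y)=(N/\vartheta)\Var\tilde g(x).
\]
Let $L=\lfloor c_1N\rfloor$, where $c_1\le1/(16C_0)$ is a small absolute constant. It suffices to show that $|(N/\vartheta)\Var\tilde g(x)-1|\le C2^{-L}$. For $L=0$ this follows from \eqref{eq:lip}, so let $L\ge1$.

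\smallskip\noindent\emph{Moments.} Define polynomials $m_j(\varepsilon)$ by
\[
\sum_jm_j(\varepsilon)t^j/j!=\exp\{\vartheta(N/\varepsilon)K(\varepsilon t/N,0)\}.
\]
Then $m_j(1)=Ex^j$, $m_1=0$, and $m_j$ is divisible by $\varepsilon^{\lceil j/2\rceil}$. Let $\varepsilon$ be complex with $|\varepsilon|\le2$, and let $2\le j\le4L+2$. On the circle $|t|=\sqrt{jN}$ the exponent has modulus at most $C\vartheta j$. The exponential thus differs from $1$ by at most $\vartheta e^{Cj}$. For $c_1$ small, Cauchy's estimate gives
\begin{equation}\label{eq:mom}
|m_j(\varepsilon)|\le\vartheta(Cj/N)^{j/2}\le C(\vartheta/N)(4C_0)^{-(j-2)}.
\end{equation}

\smallskip\noindent\emph{A polynomial approximation.} Let
\[
P_\varepsilon(x)=\sum_{k\le L}\sum_{j\le2L}\varepsilon^kp_{kj}\frac{x^{j+1}}{j+1}.
\]
In this range $|p_{kj}|\le2C_0^j16^{-k}$. Let $\mathcal V(\varepsilon)$ be the variance of $P_\varepsilon$ computed from the moments $m_j(\varepsilon)$. It is a polynomial in $\varepsilon$, and by \eqref{eq:mom} it is bounded by $C\vartheta/N$ on $|\varepsilon|\le2$.

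The terms omitted from $P_\varepsilon$ contribute only multiples of $\varepsilon^{L+1}$ to the formal variance. So $\mathcal V(\varepsilon)-\varepsilon\vartheta/N$ is divisible by $\varepsilon^{L+1}$, by \eqref{eq:formalvar}. The Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
|\Var P_1(x)-\vartheta/N|\le C2^{-L}\vartheta/N .
\end{equation}

For $|x|\le1/(2C_0)$, the difference $\tilde g'-P_1'$ consists of the terms of $g'$ with $k>L$ and of Taylor tails with $j>2L$. It is at most $C4^{-L}$ in modulus. For larger $|x|$, both $|\tilde g|$ and $|P_1|$ are at most $C|x|(2C_0|x|)^{2L}$. Thus, for all $x$,
\[
|\tilde g(x)-P_1(x)|\le C4^{-L}|x|\{1+(4C_0|x|)^{2L}\}.
\]
By \eqref{eq:mom}, $E\{\tilde g(x)-P_1(x)\}^2\le C16^{-L}\vartheta/N$. Combining this with \eqref{eq:schwarz} and the triangle inequality for standard deviations completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:ig}}

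Put $Y=n\tau/y$ and $\lambda=n\tau/\mu$. Then $1/Y$ is inverse Gaussian with mean $1/\lambda$ and shape parameter $1$. For $t,s>0$ write
\[
u=u(t)=\sqrt{1+2t}-1,\qquad v=u(s),\qquad z=1+u,\qquad \tilde z=1+v .
\]
Thus $t=u+u^2/2$ and $dt=z\,du$. Multiplying the density of $1/Y$ by $e^{-tY}$ changes its shape parameter to $z^2$, which gives
\begin{equation}\label{eq:lap}
Ee^{-tY}=z^{-1}e^{-\lambda u},\qquad EY=\lambda+1 .
\end{equation}
Let $t\oplus s=t+s+uv$, so that $u(t\oplus s)=u+v$. For a function $\varphi$ on $(0,\infty)$ define
\[
B\varphi(t,s)=\varphi(t+s)-\frac{1+u+v}{z\tilde z}\,\varphi(t\oplus s),
\qquad\text{where}\quad \frac{1+u+v}{z\tilde z}=1-\frac{uv}{z\tilde z}.
\]
With $\varphi_Y(t)=e^{-tY}$, formula \eqref{eq:lap} gives
\begin{equation}\label{eq:cov}
\Cov(e^{-tY},e^{-sY})=E\,B\varphi_Y(t,s),\qquad B\varphi_Y\ge0 .
\end{equation}

\subsection*{Step 1: an approximate solution}

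Let
\[
\varrho(u)=\frac{u^{-3/2}e^{-9u/8}}{2\sqrt\pi},\qquad \kappa=\int_0^\infty v\varrho(v)\,dv=\frac{\sqrt2}3 .
\]
The probability density $v\varrho(v)/\kappa$ is gamma with shape $\frac12$ and rate $\frac98$. We denote averages over it by $\langle\cdot\rangle$, so that $\langle v\rangle=\frac49$ and $\langle v^2\rangle=\frac{16}{27}$. Define
\[
G_0(Y)=c_*+\int_0^\infty(1-e^{-tY})\varrho(u)\,dt,\qquad c_*=\sqrt{9/8}-\kappa=\frac5{6\sqrt2}.
\]
By \eqref{eq:lap},
\[
EG_0=c_*+\int_0^\infty(1+u-e^{-\lambda u})\varrho(u)\,du=\sqrt{\lambda+9/8}.
\]

Write $\varrho(u)=t^{-3/2}\psi(t)/(2\sqrt\pi)$, where $\psi=(1+u/2)^{3/2}e^{-9u/8}\le1$. For $\ell=\log\psi$ we have $\ell(0)=0$, $\ell'(0)=-\frac38$ and
\[
0\le\ell''(t)=\frac{3(z-1)(3z+1)}{8z^3(1+z)^2}\le\min\Big(\frac{3t}8,\frac1{20}\Big).
\]
The first upper bound holds because $\ell''/t=3(3z+1)/\{4z^3(1+z)^3\}$ is decreasing. The second is equivalent to
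\[
8-28u+5u^2+38u^3+14u^4+2u^5\ge0 .
\]
This polynomial has value above $0.4$ and slope $-1.92$ at $u=0.4$, and its second derivative is at least $10$, so it is positive.

Since $\ell(r)-\ell(t)-\ell(r-t)=\int_0^t\int_0^{r-t}\ell''(a+b)\,db\,da$, it follows that
\[
0\le\psi(r)-\psi(t)\psi(r-t)\le t(r-t)\min\Big(\frac{3r}{16},\frac1{20}\Big).
\]
Hence the function
\[
\epsilon(r)=\frac1{4\pi}\int_0^r\frac{\psi(r)-\psi(t)\psi(r-t)}{\{t(r-t)\}^{3/2}}\,dt
\]
satisfies $0\le\epsilon(r)\le\min(3r/64,1/80)$. We claim that
\begin{equation}\label{eq:square}
G_0(Y)^2=Y+\frac38-\int_0^\infty e^{-tY}\epsilon(t)\,dt .
\end{equation}
For $\operatorname{Re}\alpha>0$ the beta integral gives
\begin{align*}
\Big(\int_0^\infty t^{\alpha-1}\psi(t)e^{-tY}dt\Big)^2
&=\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha)}\int_0^\infty r^{2\alpha-1}\psi(r)e^{-rY}dr\\
&\quad-\int_0^\infty e^{-rY}\int_0^r\{t(r-t)\}^{\alpha-1}\{\psi(r)-\psi(t)\psi(r-t)\}\,dt\,dr .
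\end{align*}
Continue both sides meromorphically to $\alpha=-\frac12$. The last integral converges for $\operatorname{Re}\alpha>-1$. The first term on the right becomes $-4\pi\,\partial_r\{\psi(r)e^{-rY}\}_{r=0}=4\pi(Y+\frac38)$. The integral on the left becomes its Hadamard finite part. Finite parts in $t$ and in $u$ agree, because $t^{-1/2}-u^{-1/2}\to0$ at the origin. The finite part of $\int(1+u)\varrho(u)\,du$ is $-c_*$. So the left side becomes $4\pi G_0^2$, which proves \eqref{eq:square}.

Taking expectations in \eqref{eq:square} gives
\begin{equation}\label{eq:var0}
\Var G_0=\frac14-E\int\varphi_Y\epsilon\,dt .
\end{equation}
We have $G_0'(0)=\kappa\langle(1+v/2)(1+v)\rangle=53\kappa/27$. Evaluating \eqref{eq:square} and its derivative as $Y\downarrow0$ gives $\int\epsilon\,dt=\frac1{36}$ and $\int t\epsilon\,dt=\frac{22}{243}$.

We shall use three weight functions,
\[
W_0=1+2/u,\qquad W_1=1,\qquad W_3=2t+\tfrac{38}{27}=z^2+\tfrac{11}{27}.
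\]
From $W_0\le3+2(1/u-1)_+$ and the bounds on $\epsilon$,
\[
\int W_0\epsilon\,dt\le\frac3{36}+\frac3{32}\int_0^{1/4}\Big(1+\frac u2\Big)du+\frac1{40}\int_{1/4}^1\Big(\frac1u-u\Big)du .
\]
Therefore
\begin{equation}\label{eq:eps}
\int W_0\epsilon\,dt<0.132,\qquad\int W_1\epsilon\,dt=\frac1{36},\qquad\int W_3\epsilon\,dt=\frac{107}{486}<0.221 .
\end{equation}

\subsection*{Step 2: the linearized equation}

Let $\mathcal A\varphi(t)=\int B\varphi(t,s)\varrho(v)\,ds$. Using $ds=\tilde z\,dv$ and $(t\oplus s)-z\tilde z=(u^2+v^2)/2-1$, we find
\begin{equation}\label{eq:A13}
\mathcal AW_1=\kappa u/z,\qquad\mathcal AW_3=\kappa u^3/z .
\end{equation}
By concavity, $u(t+s)\le u+v-uv/(1+u+v)$. Since $1+u+v\le z\tilde z$, this gives
\[
B(1/u)\ge\frac{uv}{z\tilde z}\Big\{\frac1{u+v}+\frac1{(u+v)^2}\Big\}.
\]
Moreover,
\[
\Big\langle\frac1{u+v}+\frac1{(u+v)^2}\Big\rangle
=\int_0^\infty\frac{(1+\xi)e^{-u\xi}}{\sqrt{1+8\xi/9}}\,d\xi
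\ge\int_0^\infty\sqrt{1+\xi}\,e^{-u\xi}d\xi\ge\frac1u\sqrt{1+\frac\pi{4u}},
\]
where the last step is Minkowski's inequality for the vector $(1,\sqrt\xi)$. Hence
\begin{equation}\label{eq:A0}
\mathcal AW_0\ge\kappa\,\Omega(u)/z,\qquad\Omega(u):=u+2\sqrt{1+\pi/(4u)} .
\end{equation}

\begin{lemma}\label{le:lin}
Let $f$ be a signed measure on $(0,\infty)$ with $\int(W_0+W_3)\,d|f|<\infty$. There is a signed measure $\eta$, nonnegative if $f$ is, such that
\[
2\int\mathcal A\varphi_Y\,d\eta=\int\varphi_Y\,df\quad(Y>0),\qquad
2\int\mathcal AW_j\,d|\eta|\le\int W_j\,d|f|\quad(j=0,1,3).
\]
\end{lemma}

\begin{proof}
By splitting $f$ into its positive and negative parts, we may assume $f\ge0$. The substitution $r=(t\oplus s)-t$ in the second term of $B\varphi$ gives
\begin{equation}\label{eq:gen}
\mathcal A\varphi(t)=\frac{\kappa u}z\varphi(t)+\int_0^\infty\Big\{\frac{\varrho(v_1)}z-\varrho(v_2)\Big\}\{\varphi(t)-\varphi(t+r)\}\,dr,
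\end{equation}
where $0<v_1\le v_2$ are defined by $r=zv_1+v_1^2/2=v_2+v_2^2/2$. The kernel in \eqref{eq:gen} is nonnegative, because
\[
z=\frac{v_2+(v_2^2-v_1^2)/2}{v_1}\le\frac{v_2}{v_1}(1+v_2-v_1)\le\frac{\varrho(v_1)}{\varrho(v_2)} .
\]
So $-\mathcal A$ has the form of the generator of a killed process that jumps to the right.

Let $\mathcal A_l$ be given by \eqref{eq:gen} with the integral restricted to $r>1/l$. Then $\mathcal A_l=q_l(I-P_l)$, where $0<q_l(t)<\infty$ and $P_l$ is a sub-Markov kernel whose steps exceed $1/l$. Let $\varphi$ be one of $W_0,W_1,W_3,\varphi_Y$. Then $\mathcal A_l\varphi$ converges locally uniformly to the continuous function $\mathcal A\varphi$. Also $\mathcal A_l\varphi\ge0$. This is clear for nonincreasing $\varphi$, and $\mathcal A_lW_3\ge\mathcal AW_3\ge0$.

Put $\eta^l=(2q_l)^{-1}\sum_{i\ge0}fP_l^i$. A telescoping sum gives
\begin{equation}\label{eq:tele}
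2\int\mathcal A_l\varphi\,d\eta^l\le\int\varphi\,df .
\end{equation}
Equality holds for $\varphi_Y$, because $P_l^i\varphi_Y\le e^{-iY/l}$.

The case $\varphi=W_1$ bounds $\int(u/z)\,d\eta^l$ uniformly in $l$. So a subsequence of $\eta^l$ converges vaguely on $(0,\infty)$ to some $\eta\ge0$, and the inequalities \eqref{eq:tele} pass to the limit.

The equality for $\varphi_Y$ also passes to the limit, since no mass is lost at either end. At infinity, $\mathcal A_l\varphi_Y\le\mathcal A\varphi_Y\le C(1+Y)ue^{-tY}=o(u/z)$. Near zero, the restriction of $\eta^l$ to $(0,a]$ depends only on the restriction of $f$ to $(0,a]$. Hence $2\int_{(0,a]}\mathcal A_l\varphi_Y\,d\eta^l\le f((0,a])$ by \eqref{eq:tele}, and this tends to $0$ with $a$.
\end{proof}

\subsection*{Step 3: the nonlinear equation}

For finite signed measures $\eta,\eta'$, define the measure $Q(\eta,\eta')$ by $\int\varphi\,dQ(\eta,\eta')=\iint B\varphi\,d\eta\,d\eta'$. Then
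\[
\int W_j\,d|Q(\eta,\eta')|\le\iint H_j\,\frac{d|\eta|(t)}z\,\frac{d|\eta'|(s)}{\tilde z},
\qquad H_j=z\tilde zW_j(t+s)+(1+u+v)W_j(t\oplus s).
\]
Direct expansion gives
\begin{align*}
H_1&=2+2u+2v+uv,\\
H_3&=u^3(2+v)+v^3(2+u)+6u^2(1+v)+6v^2(1+u)+\{76+184(u+v)+308uv\}/27 .
\end{align*}
We next show that
\begin{equation}\label{eq:H0}
H_0\le\tfrac75\,\Omega(u)\Omega(v).
\end{equation}
Put $\sigma=u+v$. Since $t+s\ge\sigma+\sigma^2/4$, we have $u(t+s)\ge\sigma/\sqrt2$. Also
\[
2\sqrt2\,uv/\sigma\le\sqrt{2uv}\le\sigma/2+(\sqrt2-1)\sqrt{uv}\le\sigma/2+0.4uv+0.11 .
\]
Therefore
\[
H_0\le(1+\sigma+uv)(1+2\sqrt2/\sigma)+(1+\sigma)(1+2/\sigma)\le1.4uv+2.5\sigma+7+5/\sigma .
\]
By the Cauchy--Schwarz inequality, $\Omega(u)\Omega(v)\ge uv+2\sigma+4+2\pi/\sigma$. The right side of \eqref{eq:H0} thus exceeds the left by at least $0.3\sigma+3/\sigma-1.4>0$.

Let $\eta_1\ge0$ be given by Lemma \ref{le:lin} for $f=\epsilon\,dt$. For $k\ge2$, let $\eta_k$ be given by the lemma for $f=-\sum_{i=1}^{k-1}Q(\eta_i,\eta_{k-i})$. For the measure $\bar\eta_k=\sum_{i\le k}|\eta_i|$ put
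\[
\Xi=\int\Omega(u)z^{-1}d\bar\eta_k,\qquad N_j=\int u^jz^{-1}d\bar\eta_k .
\]
We prove by induction on $k$, starting from $\bar\eta_0=0$, that
\begin{equation}\label{eq:ind}
\Xi\le\tfrac15,\qquad N_1\le\tfrac1{18},\qquad N_3\le1.04 .
\end{equation}
The same computation shows that the lemma applies at each stage.

We have $\Omega\ge3.6$. This is clear for $u\ge1.6$. For $u<1.6$ it amounts to $u(1.6-u)(5.6-u)\le\pi$, and the maximum of this cubic on $(0,1.6)$ is below $3.1$. So \eqref{eq:ind} implies $N_0\le\frac1{18}$, and also $N_2\le\sqrt{N_1N_3}<0.2404$. The double integrals of $H_0,H_1,H_3$ against $z^{-1}\bar\eta_k\otimes\tilde z^{-1}\bar\eta_k$ are then at most, respectively,
\begin{equation}\label{eq:quad}
\frac7{125},\qquad\frac7{324},\qquad\frac{1.04}3+\frac43(0.2404)+\frac{28}{324}<0.754 .
\end{equation}
By Lemma \ref{le:lin} and \eqref{eq:eps}--\eqref{eq:A0}, the quantities for $\bar\eta_{k+1}$ satisfy
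\[
2\kappa\,\Xi\le0.132+0.056,\qquad 2\kappa N_1\le\frac1{36}+\frac7{324},\qquad 2\kappa N_3\le0.221+0.754 .
\]
Since $2\kappa>0.942$, this proves \eqref{eq:ind} for $k+1$.

As $\Omega\ge z$, the series $\eta=\sum_k\eta_k$ converges in total variation, and $|\eta|$ has mass at most $\frac15$. For fixed $Y$, the functions $\mathcal A\varphi_Y$ and $B\varphi_Y$ are bounded. Summing the defining equations of the $\eta_k$ therefore gives
\begin{equation}\label{eq:solved}
2\int\mathcal A\varphi_Y\,d\eta+\iint B\varphi_Y\,d\eta\,d\eta=\int\varphi_Y\epsilon\,dt\qquad(Y>0).
\end{equation}
Define
\[
G(Y)=G_0(Y)+\int(1-e^{-tY})\,d\eta(t).
\]
This function is real analytic, and $G(Y)-\sqrt Y$ is bounded by \eqref{eq:square}. By \eqref{eq:cov}, $\Var G-\Var G_0$ is the expectation of the left side of \eqref{eq:solved}. Fubini's theorem applies here because $B\varphi_Y\ge0$, $\eta$ is finite and $EG_0^2<\infty$. With \eqref{eq:var0} we conclude that $\Var G=\frac14$ for every $\lambda>0$.

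\subsection*{Step 4: monotonicity}

We have $G'=G_0'+\int te^{-tY}d\eta$. Convexity of $\ell$ gives $\psi(t)\ge e^{-3t/8}$, and hence
\[
G_0'(Y)\ge\tfrac12(Y+\tfrac38)^{-1/2}.
\]
For $Y\ge\frac18$, the integral $\int te^{-tY}d\eta$ has modulus at most $1/(5eY)$, which is smaller than this lower bound.

For $Y<\frac18$ we have $G_0'>0.7$, and $\eta_1$ contributes a nonnegative amount. Let $\eta_*=\sum_{k\ge2}|\eta_k|$. By Lemma \ref{le:lin}, \eqref{eq:A13} and \eqref{eq:quad},
\[
\int\frac uz\,d\eta_*\le\frac{7/324}{2\kappa}<0.023,\qquad\int\frac{u^3}z\,d\eta_*\le\frac{0.754}{2\kappa}<0.8 .
\]
Since $zt=u+\frac32u^2+\frac12u^3\le\frac{13}4u+\frac34u^3$, it follows that $\int t\,d\eta_*<0.675$. Thus $G'>0$ on $(0,\infty)$, and the proof is complete. \qed

\end{document}
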